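# Trading Speed for Feedback in Continuous-Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketer who watches a cascade unfold can place each new source where it is needed most. Can one who commits to all sources in advance do as well, if her message travels faster? We show that she nearly can. Take any directed network with independent transmission times, and multiply every hazard rate by $c>1$. The sources that an adaptive policy picks in a single simulated run then infect every node, within every time window, with at least $1-1/c$ times the probability that the policy achieves at the original speed. This factor is exact for this procedure.

For symmetric networks with new-better-than-used transmission times, such as exponential or Rayleigh times, the policy need not be known. We give a randomized polynomial-time algorithm whose $k$ fixed sources, with all deadlines multiplied by $c$, collect in expectation a $1-O(1/c)$ fraction of the value of the best adaptive policy with $k$ sources. Each node may have its own weights and deadlines. Our constant is large, but the order $1/c$ cannot be improved even with unlimited computation.

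## 1 Introduction

Influence maximization asks for $k$ sources from which a contagion spreads as widely as possible [1]. Gomez-Rodriguez and Schölkopf [2] posed the problem for continuous-time diffusion with a finite time window. Du, Song, Gomez-Rodriguez and Zha [3] made it scalable for heterogeneous transmission functions. With influence estimates of accuracy $\epsilon$, their algorithm attains $(1-1/e)\,\mathrm{OPT}-2k\epsilon$. Later work allowed general time discounts [4] and, for the discrete cascade model, removed the budget from the running time [5, 6].

Guarantees of this form leave two gaps between the computed campaign and the best possible one.

First, OPT refers to a fixed set of sources, whereas a campaign can react to what it observes [7, 8]. The advantage of reacting is called the adaptivity gap. In the discrete model it is bounded by a constant when only the edges leaving the sources are observed [9], and under full feedback on certain trees [10]. The full-feedback bounds that we know for general networks grow with the instance. Examples are $O(n^{1/3})$ for $n$ nodes [11] and $O(\sqrt k)$ for undirected networks [12].

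Second, the factor $1-1/e$ is lost to computation. In directed networks the loss is unavoidable, however much extra time is allowed [1, 13, 14]. In undirected discrete cascades the greedy algorithm does slightly better [15], but the problem remains APX-hard [16].

We study both gaps by giving the fixed campaign more speed, an idea that comes from online scheduling [17]. Our results are as follows.

- **Speed replaces feedback.** In every directed network, with arbitrary independent transmission times, multiplying the hazard rates by $c$ lets fixed sources recover a $1-1/c$ fraction of what any adaptive policy achieves (Theorem 1). This holds for all nodes and all windows at once.
- **Consequences at the original speed.** With nondecreasing hazard rates, the adaptivity gap for the discount $1/(1+t)$ is at most 4. For a hard deadline it is at most 4 outside a set of windows of logarithmic measure at most $\ln(n/k)$ (Corollary 2).
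- **In symmetric networks, speed closes both gaps.** For new-better-than-used transmission times, a polynomial-time algorithm with deadlines $c$ times longer attains $1-O(1/c)$ of the adaptive optimum, for arbitrary node-specific weights and deadlines (Theorem 7). For a single deadline the transmission times may be arbitrary, provided the hazard rates are also multiplied by $c$.
- **Tightness.** The factor $1-1/c$ is exact for our replay procedure, and there are symmetric networks on which every fixed set loses $\Omega(1/c)$ (Theorem 8).

## 2 Continuous-Time Diffusion Networks

We use the model of [2, 3].

**Cascade Model.** Let $G=(V,E)$ be a directed network with $n$ nodes. Each edge $j\to i$ has an independent transmission time $\tau_{ji}\in[0,\infty]$, with survival function $\bar F_{ji}(t)=\Pr\{\tau_{ji}>t\}$. We write $\tau_j$ for the vector of times on the edges leaving $j$.

Sources $A$ infected at time zero infect by time $T$ the set $N(A,T)$ of nodes within shortest-path distance $T$ of $A$. The influence is $\sigma(A,T)=\mathbb E|N(A,T)|$. For a budget $1\le k\le n$, let $\mathrm{OPT}(T)=\max_{|A|\le k}\sigma(A,T)$. The discrete independent cascade model is the case $\tau_{ji}\in\{0,\infty\}$.

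**Accelerated Transmission Functions.** For $\theta>0$, the *$\theta$-accelerated* network has survival functions $\bar F_{ji}^{\,\theta}$, so its hazard rates are multiplied by $\theta$. We denote its infected sets by $N^{(\theta)}(A,T)$. The minimum of independent $\theta$- and $\theta'$-accelerated times is $(\theta+\theta')$-accelerated. In the discrete model, acceleration turns an edge probability $p$ into $1-(1-p)^\theta$.

**Aging Conditions.** A transmission time has *increasing failure rate on average* (IFRA) if $\bar F(ct)\le\bar F(t)^c$ for all $c\ge1$ and $t\ge0$. If every edge is IFRA, then $N(A,cT)$ stochastically contains $N^{(c)}(A,T)$. Acceleration can then be obtained simply by waiting longer.

A positive, finite transmission time is *new better than used* (NBU) if $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$. Both conditions hold for positive times with nondecreasing hazard rates. These include exponential, Rayleigh, uniform and deterministic times, and Weibull times of shape at least one.

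**Symmetric Networks.** A network is *symmetric* if each edge has a reverse edge with the same law. Different pairs of nodes may have different laws.

## 3 An Exploration Perspective for Adaptive Campaigns

A *policy* $\pi$ maintains a set $X$ of infected nodes, initially empty. It knows the vectors $\tau_j$ for $j\in X$ and may use private randomness. In each step it either stops, or picks a node $w\notin X$ and fixes its infection time in one of two ways:

- **Seeding:** $w$ becomes a source, at a time $t_w\ge0$ of the policy's choice.
- **Transmission:** $t_w=\min_{j\in X}(t_j+\tau_{jw})$.

Then $w$ joins $X$ and $\tau_w$ is revealed. Nodes that never join $X$ have infection time $\infty$.

Every campaign that observes the cascade in real time is such a policy, since we can list its events in chronological order. The definition even reveals how long each pending transmission will take. In the discrete model it includes full-adoption feedback [7, 10].

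Let $A^\pi$ be the random set of sources, $t_u^\pi$ the infection time of $u$, and $I^\pi(T)=\{u:t_u^\pi\le T\}$. The adaptive optimum is
$$\mathrm{ADAPT}(T)=\sup_{\pi:\ |A^\pi|\le k}\mathbb E|I^\pi(T)|.$$

Each step is determined by what has already been revealed. Therefore, given the history, the vectors $\tau_j$ with $j\notin X$ are independent and have their original laws.

## 4 Replacing Feedback by Speed in Directed Networks

Consider the following procedure.

> **Replay**
> 1. Run $\pi$ once on simulated transmission times.
> 2. In the real network, infect all of $A^\pi$ at time zero.

The output obeys every constraint that the policy obeys on its set of sources. The difficulty is that these sources were chosen to repair the failures of the simulation, while the real cascade fails in other places. The next theorem bounds the resulting loss (see Appendix A for proof).

**Theorem 1.** *Consider any directed network with independent transmission times, any policy $\pi$, and any $c>1$. For every $T\ge0$ and every monotone submodular $f:2^V\to\mathbb R$ with $f(\emptyset)=0$,*
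$$\mathbb E f\big(N^{(c)}(A^\pi,T)\big)\ \ge\ \Big(1-\frac1c\Big)\,\mathbb E f\big(I^\pi(T)\big),$$
*where the accelerated times are independent of the run of $\pi$.*

Taking $f(X)=\mathbb I\{u\in X\}$ compares the two distribution functions of the infection time of $u$. Taking $f(X)=|X|$ compares influences. For example, raising the hazard rates by ten percent bounds the advantage of feedback by 11, whatever the network and the budget.

Sampling one run of a policy is the standard tool for adaptivity gaps in stochastic probing [18, 19]. Peng and Chen [9] combined it with extra independent trials at the sources. Our proof instead follows a hybrid network in which each node is accelerated at the moment the policy learns about it. The gain from accelerating that node pays for the information it reveals, so the losses do not accumulate along the cascade.

The theorem also bounds adaptivity gaps with no acceleration (see Appendix B for proof). For $\alpha>0$, put $\kappa(\alpha)=(1+\alpha)(1+1/\alpha)^\alpha$. Then $\kappa(1)=4$, $\kappa(\alpha)\le e(1+\alpha)$, and $\kappa(\alpha)\to1$ as $\alpha\to0$.

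**Corollary 2.** *Suppose that all transmission times are IFRA.*

1. *For all $c>1$ and $T\ge0$, $\ \mathrm{OPT}(cT)\ge(1-1/c)\,\mathrm{ADAPT}(T)$.*
2. *Let $\varphi\ge0$ be a nonincreasing discount with $\varphi(\infty)=0$ and $\varphi(ct)\ge c^{-\alpha}\varphi(t)$ for all $c\ge1$. The adaptivity gap of the objective $\mathbb E\sum_u\varphi(t_u)$ is at most $\kappa(\alpha)$.*
3. *The set of windows $T>0$ with $\mathrm{ADAPT}(T)>\kappa(\alpha)\,\mathrm{OPT}(T)$ has measure at most $\ln(n/k)/\alpha$ under $dT/T$.*

In an IFRA network, the greedy guarantee of [3] at window $cT$ therefore gives influence at least $(1-1/e)(1-1/c)\,\mathrm{ADAPT}(T)-2k\epsilon$.

## 5 Efficient Source Selection in Symmetric Networks

Replay needs a good policy, and greedy selection loses $1-1/e$. In symmetric networks we can avoid both problems. Fix $c\ge2$. We treat two settings together, each with a random time $d(x,u)$ for $x$ to infect $u$.

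- **Setting (a).** All transmission times are NBU. Here $d$ is the shortest-path distance, and every window $T>0$ is *admissible*.
- **Setting (b).** The transmission times are arbitrary, and one given window $T>0$ is admissible. We run the diffusion in rounds. Each round replaces the infected set $X$ by $N^{(2)}(X,T)$, using fresh times. Here $d(x,u)$ is $2T$ times the number of rounds needed to reach $u$ from $x$.

In both settings, write
$$d(A,u)=\min_{x\in A}d(x,u),\qquad q_t(A,u)=\Pr\{d(A,u)>t\},\qquad Z_t(u)=\{x:d(x,u)\le t\}.$$
For $y\in[0,1]^V$, let $y(X)=\sum_{x\in X}y_x$. We assume that transmission times can be sampled, and count the bit length of the samples as part of the input size.

### 5.1 A Deterministic Metric

We first summarize the network by a metric, whose values may be infinite. Nearby nodes infect one another reliably, and distant nodes do so rarely (see Appendix C for proof).

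**Lemma 3.** *In either setting, for all $A,u,s,t$ and admissible $T$,*
$$q_{s+t}(A,u)\le q_s(A,u)\,q_t(A,u),\tag{1}$$
$$\Pr\{u\in N^{(2)}(A,T)\}\le1-q_{2T}(A,u).\tag{2}$$
*In time polynomial in the input size, $c$ and $1/\delta$, we can compute a metric $D$ that with probability at least $1-\delta$ satisfies, for all $x\ne u$ and admissible $T$,*
$$q_{cT/2}(\{x\},u)\le\exp\Big(1-\frac{cT}{2eD(x,u)}\Big),\qquad 1-q_{2T}(\{x\},u)\le\frac{4T}{D(x,u)}.\tag{3}$$

Let $B(u,r)=\{x:D(x,u)\le r\}$.

### 5.2 A Concave Bound for Adaptive Policies

A policy correlates its sources with the transmission times, so the usual coverage relaxation does not bound its value. We use Theorem 1 to build a relaxation that does. Define
$$\beta_{u,T,r}(y)=\mathbb E\min\big\{1,\ y\big(Z_{2T}(u)\setminus B(u,r)\big)\big\},$$
$$L_{u,T}(y)=\min\Big\{1,\ \min_{r\ge0}\big[\,y(B(u,r))+2\beta_{u,T,r}(y)\,\big]\Big\}.$$
The inner minimum involves at most $n$ different balls, and $L_{u,T}$ is concave in $y$.

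**Lemma 4.** *Let $\pi$ be any policy and let $y_x=\Pr\{x\in A^\pi\}$. Then $\Pr\{t_u^\pi\le T\}\le L_{u,T}(y)$ for every $u$ and admissible $T$.*

The proof is in Appendix D. The factor 2 applies only to distant sources. Each of these is unlikely to infect $u$, so extra time multiplies their contribution and absorbs the factor.

### 5.3 Rounding at All Scales

The rounding must lose nothing on nearby mass, treat distant mass at least as well as Poisson sampling, and do both for every radius (see Appendix E for proof).

**Lemma 5.** *Given a metric $D$ and $y\in[0,1]^V$ with $y(V)\le k$, we can sample in polynomial time a set $\widehat A$ with $|\widehat A|\le k$ and $\Pr\{x\in\widehat A\}=y_x$. For every $u$, $r>0$ and $Z\subseteq V$, it satisfies*
$$\Pr\big\{D(\widehat A,u)>24r,\ \widehat A\cap Z=\emptyset\big\}\le\big(1-y(B(u,r))\big)_+\;e^{-y(Z\setminus B(u,r))}.\tag{4}$$

For $Z=\emptyset$, inequality (4) is the chance-coverage guarantee of Harris, Li, Pensyl, Srinivasan and Trinh [20], who obtain it with 9 in place of 24. We also need the exponential factor. We get it by applying greedy clustering by mass [20, 21] at successive scales, followed by dependent rounding [22].

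### 5.4 Overall Rounding Guarantee

Together these ingredients give the following (see Appendix F for proof).

**Theorem 6.** *Consider a symmetric network in setting (a) or (b), and a metric $D$ satisfying (3). For every $y\in[0,1]^V$ with $y(V)\le k$, the set of Lemma 5 satisfies*
$$\Pr\{d(\widehat A,u)\le cT\}\ \ge\ \Big(1-\frac{16800}{c}\Big)L_{u,T}(y)$$
*for every node $u$ and every admissible $T$.*

By Lemma 4, the $n$ seeding probabilities of a policy are thus enough to imitate it at every node and, in setting (a), at every time.

## 6 Influence Maximization

We describe an objective by *targets* $(u_\ell,T_\ell,w_\ell)$, $\ell=1,\dots,M$. Target $\ell$ pays $w_\ell\ge0$ if $u_\ell$ is infected by time $T_\ell>0$. Ordinary influence has one unit target per node. Several targets at one node describe a nonincreasing step discount for that node. The adaptive optimum is
$$W^*=\sup_{\pi:\ |A^\pi|\le k}\ \sum_\ell w_\ell\Pr\{t^\pi_{u_\ell}\le T_\ell\}.$$

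> **Continuous-Time Seeding (ConTinSeed)**
> 1. Compute the metric $D$ of Lemma 3.
> 2. Replace each $\beta$ by a sample average. Maximize $\sum_\ell w_\ell L_{u_\ell,T_\ell}(y)$ over $y\in[0,1]^V$ with $y(V)\le k$, by linear programming.
> 3. Round $y$ to $\widehat A$ by Lemma 5.

This algorithm has the following guarantee (see Appendix G for proof).

**Theorem 7.** *On a symmetric network, ConTinSeed runs in time polynomial in the input size and $c$, and returns at most $k$ sources. Let $K=17000$.*

*(a) If the transmission times are NBU, then for arbitrary targets*
$$\sum_\ell w_\ell\Pr\{u_\ell\in N(\widehat A,cT_\ell)\}\ \ge\ (1-K/c)\,W^*.$$

*(b) If all targets share one window $T$, then for arbitrary transmission times*
$$\sum_\ell w_\ell\Pr\{u_\ell\in N^{(c)}(\widehat A,cT)\}\ \ge\ (1-K/c)\,W^*.$$

*The probabilities are over both the algorithm and the diffusion.*

Part (b) includes undirected discrete cascades. There, multiplying the edge probabilities by $O(1/\epsilon)$, capped at one, lets an efficiently computed fixed set reach $1-\epsilon$ of the original full-feedback optimum.

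Symmetry cannot be dropped. Directed bipartite networks with deterministic times encode maximum coverage at every speed, so the $1-1/e$ hardness of [13] applies to them for every $c$.

## 7 Lower Bounds

Two examples show that the dependence on $c$ is right (see Appendix H for proof).

**Theorem 8.** *Let $c>1$ and $\epsilon>0$.*

1. *There are a directed discrete cascade network, a node $u$ and a policy $\pi$ such that $\pi$ infects $u$ with probability at least $1-\epsilon$, while Replay in the $c$-accelerated network infects $u$ with probability at most $1-1/c+\epsilon$.*
2. *There are a symmetric network with exponential times, a budget and a window such that*
$$\mathrm{OPT}(cT)\le\Big(1-\frac1{e(c+1)}+\epsilon\Big)\mathrm{ADAPT}(T).$$
*There is also a symmetric discrete network in which the same bound holds for $\max_{|A|\le k}\mathbb E|N^{(c)}(A,cT)|$.*

Hence, in the settings of Theorem 7, a speed-up of $\Theta(1/\epsilon)$ is both necessary and sufficient for a fixed set to attain $1-\epsilon$ of the adaptive optimum.

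## 8 Conclusions

Accelerating a diffusion by a factor $c$ recovers all but a $1/c$ fraction of the value of any adaptive campaign, in every network with independent transmission times. In symmetric NBU networks, a polynomial-time algorithm with longer deadlines achieves a loss of the same order, and this order is optimal.

Several questions remain. The constant $K$ is not optimized and is too large for practical use. ConTinSeed is polynomial but not nearly linear. Finally, we have shown that $1-1/c$ is exact for Replay, but we have not determined the exact trade-off for the best fixed set of $k$ sources.

## Appendix A: Theorem 1

Let $\tau$ be the times on which the policy runs, and let $\tau'$ be independent $c$-accelerated times. Let $X_m$ and $A_m$ be the infected nodes and the sources after step $m$. Once the policy stops, all sets below stay constant up to step $n$.

**The hybrid network.** In the $m$-th hybrid network, nodes $j\in X_m$ use $\tau'_j$ and all other nodes use $\tau_j$. Define three sets.

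- $H_m$ is the set of nodes within distance $T$ of $A_m$ in the $m$-th hybrid.
- $H_m^-$ is the set of nodes within distance $T$ of $A_m$ in the $(m-1)$-th hybrid.
- $H_m^+=H_m^-\cup H_m$.

Clearly $H_{m-1}\subseteq H_m^-\subseteq H_m^+$.

Next, let $P_m$ be the set of endpoints of paths that start at some $j\in X_m$, have all their other nodes outside $X_m$, and have $\tau$-length at most $T-t_j$. Paths with no edges are allowed. Then $P_0=H_0=\emptyset$ and $I^\pi(T)\subseteq P_n$.

**A pathwise inequality.** Suppose that step $m$ adds the node $w$. We claim that
$$P_m\subseteq P_{m-1}\cup H_m^-.$$
Consider a path that witnesses membership in $P_m$.

- If it starts in $X_{m-1}$, it also witnesses membership in $P_{m-1}$.
- If it starts at $w$ and $w$ was infected by transmission, prepend the infecting edge. This gives a witness for $P_{m-1}$.
- If it starts at $w$ and $w$ was seeded, it starts in $A_m$, avoids $X_{m-1}$, and has $\tau$-length at most $T$. Its endpoint lies in $H_m^-$.

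By the claim, monotonicity and submodularity,
$$f(P_m\cup H_m)-f(P_{m-1}\cup H_{m-1})\le f(P_{m-1}\cup H_m^+)-f(P_{m-1}\cup H_{m-1})\le f(H_m^+)-f(H_{m-1}).$$
Summing over the steps gives
$$f(I^\pi(T))\le\sum_{m=1}^n\big[f(H_m^+)-f(H_{m-1})\big].\tag{5}$$

**Concavity at one node.** Condition on the history after the policy has chosen step $m$, but before $\tau_w$ is revealed. This fixes $X_{m-1}$, $A_{m-1}$, $A_m$ and $w$. The vectors $\tau_j$ with $j\notin X_{m-1}$, and all of $\tau'$, retain their product law.

Take the $(m-1)$-th hybrid and replace the times leaving $w$ by independent $\theta$-accelerated times. Let $g(\theta)$ be the conditional expectation of $f$ on the set of nodes within distance $T$ of $A_m$ in this network.

A simple path uses at most one edge leaving $w$. So if $w$ uses the coordinatewise minimum of several vectors, the infected set is the union of the infected sets obtained with each vector separately. This has two consequences.

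First, the conditional means of $f(H_m^-)$, $f(H_m)$ and $f(H_m^+)$ are $g(1)$, $g(c)$ and $g(c+1)$.

Second, $g$ is concave. Let $Y_0,Y_1,Y_2$ be the infected sets for independent vectors at $w$ with accelerations $\theta,h,h$, all other times being shared. Submodularity gives
$$f(Y_0\cup Y_1\cup Y_2)-f(Y_0\cup Y_1)\le f(Y_0\cup Y_2)-f(Y_0).$$
Taking expectations, $g(\theta+2h)-g(\theta+h)\le g(\theta+h)-g(\theta)$. Since $g$ is also monotone, it is concave on $(0,\infty)$. In particular,
$$g(c+1)-g(1)\le\frac{c}{c-1}\big(g(c)-g(1)\big).$$

**Summation.** Remove the conditioning and use $f(H_m^-)-f(H_{m-1})\ge0$. We obtain
$$\mathbb E\big[f(H_m^+)-f(H_{m-1})\big]\le\frac c{c-1}\,\mathbb E\big[f(H_m)-f(H_{m-1})\big].$$
Substituting into (5), the sum telescopes to
$$\mathbb Ef(I^\pi(T))\le\frac c{c-1}\,\mathbb Ef(H_n).$$

Given the whole history, the final hybrid has independent edge times, each with either its original or its $c$-accelerated law. Accelerating the remaining edges can only enlarge the infected set. Hence $\mathbb Ef(H_n)\le\mathbb Ef(N^{(c)}(A^\pi,T))$. ∎

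## Appendix B: Corollary 2

Let $t_u$ be the infection time of $u$ under Replay in the original network. Theorem 1 and the IFRA condition give
$$\Pr\{t_u/c\le T\}\ge(1-1/c)\Pr\{t_u^\pi\le T\}\quad\text{for all }T.$$
Summing over $u$ proves part 1.

For the other parts take $c=1+1/\alpha$, so that $c/(c-1)=1+\alpha$. Integrating over the level sets of $\varphi$,
$$\mathbb E\varphi(t_u^\pi)\le(1+\alpha)\,\mathbb E\varphi(t_u/c)\le(1+\alpha)c^\alpha\,\mathbb E\varphi(t_u)=\kappa(\alpha)\,\mathbb E\varphi(t_u).$$
Sum over $u$. Some realization of $A^\pi$ is at least as good as the average, which proves part 2.

By part 1, every window in the set of part 3 satisfies $\ln\mathrm{OPT}(cT)-\ln\mathrm{OPT}(T)>\alpha\ln c$. Since OPT is nondecreasing with values in $[k,n]$,
$$\int_0^\infty\big[\ln\mathrm{OPT}(cT)-\ln\mathrm{OPT}(T)\big]\frac{dT}T\le\ln c\cdot\ln\frac nk.$$
Markov's inequality proves part 3. ∎

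## Appendix C: Lemma 3

**Inequalities (1) and (2).** In setting (a), inequality (1) is a classical closure property of NBU laws [23]. To verify it, condition on the cascade from $A$ up to time $s$. Each edge from an infected to an uninfected node has a residual time that is stochastically at most a fresh one. The edges leaving uninfected nodes are fresh, and all these times are conditionally independent. The infected set contains $A$, so the remaining time to reach $u$ is stochastically at most a fresh copy of $d(A,u)$. Inequality (2) follows from $\bar F(2t)\le\bar F(t)^2$.

In setting (b), inequality (2) is an equality. For (1), suppose that $u$ is not reached in $i+j$ rounds. Then neither the first $i$ rounds nor the next $j$ rounds, started afresh from $A$, reach it. These two events are independent. Finally, $\lfloor(s+t)/2T\rfloor\ge\lfloor s/2T\rfloor+\lfloor t/2T\rfloor$.

**The mean metric.** Let $R=\infty$ in setting (a) and $R=cT$ in setting (b). Put
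$$\mu(x,u)=\mathbb E\min\{d(x,u),R\}.$$
Reversing all edges, and in setting (b) also the order of the rounds, preserves the law of the network. So $\mu$ is symmetric. It is positive for $x\ne u$.

The triangle inequality holds sample by sample in setting (a). In setting (b) it follows by restarting from the intermediate node when that node is first reached. The value $\mu=\infty$ occurs only in setting (a), between different components, because NBU times have finite means.

Write $\mu=\mu(x,u)$. Markov's inequality at time $e\mu$, followed by (1), gives
$$q_t(\{x\},u)\le e^{-\lfloor t/(e\mu)\rfloor}\le e^{1-t/(e\mu)}\qquad(t<R).\tag{6}$$
If $p=1-q_{2T}(\{x\},u)$, then (1) also gives
$$\mu\le2T\sum_{j\ge0}(1-p)^j=2T/p.\tag{7}$$

**Computation.** By (6), $\min\{d(x,u),R\}$ has second moment $O(\mu^2)$. By Chebyshev's inequality, $O(n^2/\delta)$ samples estimate every finite $\mu(x,u)$ within a factor $1\pm1/3$, with probability at least $1-\delta$.

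Use one estimate per unordered pair, multiply it by $3/2$, and let $D$ be the shortest-path closure. Since $\mu$ is a metric, $\mu\le D\le2\mu$. Now (3) follows from (6) and (7). ∎

## Appendix D: Lemma 4

Fix $r$ and let $B=B(u,r)$. Let $\pi'$ follow $\pi$, but stop just before $\pi$ first seeds a node of $B$. The two runs differ with probability at most $y(B)$, and $A^{\pi'}\subseteq A^\pi\setminus B$.

Apply Theorem 1 to $\pi'$ with acceleration 2, and then apply (2). This gives
$$\Pr\{t_u^\pi\le T\}\le y(B)+2\Pr\big\{A^\pi\cap(Z_{2T}(u)\setminus B)\ne\emptyset\big\},$$
where $Z_{2T}(u)$ is independent of $A^\pi$. Conditioning on $Z_{2T}(u)$ and taking a union bound shows that the last probability is at most $\beta_{u,T,r}(y)$. Minimize over $r$. ∎

## Appendix E: Lemma 5

**Nested partitions.** Let $r_i=4^i$ for integers $i$. We build partitions $\mathcal P_i$ of $V$, each coarser than the previous one, whose parts have diameter at most $4r_i$. While $r_i$ is below the smallest distance, the parts are singletons.

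Given $\mathcal P_{i-1}$, let $U(u)$ be the union of its parts that meet $B(u,r_i)$. These parts have diameter at most $r_i$, so
$$B(u,r_i)\subseteq U(u)\subseteq B(u,2r_i).$$
Scan the sets $U(u)$ in order of decreasing $y$-mass, and keep each one that is disjoint from those already kept. The kept sets and the remaining old parts form $\mathcal P_i$.

Every $U(u)$ meets a kept set of at least the same mass. That set lies in $B(u,6r_i)$. For a given $r>0$, choose $i$ with $r\le r_i<4r$. Then some part $Q\in\mathcal P_i$ satisfies
$$Q\subseteq B(u,24r),\qquad y(Q)\ge y(B(u,r)).\tag{8}$$
The partitions stop changing once $r_i$ exceeds the largest finite distance, so only polynomially many levels are needed. We add $\{V\}$ as a final level.

**Rounding.** Start with $z=y$. A step takes two fractional coordinates and replaces $(z_x,z_{x'})$ by $(z_x+\xi,z_{x'}-\xi)$. Here $\xi$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. Each step makes at least one coordinate integral.

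Process the levels in increasing order. Within each part, take steps until at most one coordinate is fractional. If one fractional coordinate remains at the end, set it to one with probability equal to its value, and to zero otherwise. Let $\widehat A$ be the set of ones. The marginals are preserved, and $|\widehat A|\le\lceil y(V)\rceil\le k$.

**Analysis.** For any $Y\subseteq V$, the product $\prod_{x\in Y}(1-z_x)$ is concave in $\xi$. It is therefore a supermartingale.

Take $Q$ from (8), and any $Y\supseteq Q$. Until the level of $Q$ is finished, the mass $z(Q)$ does not change. At the end of that level $Q$ has at most one fractional coordinate, so $\prod_{x\in Q}(1-z_x)=(1-y(Q))_+$. Apply the supermartingale property to $Y\setminus Q$ up to this moment, and to $Y$ afterwards. We obtain
$$\Pr\{\widehat A\cap Y=\emptyset\}\le(1-y(Q))_+\prod_{x\in Y\setminus Q}(1-y_x)\le(1-y(Q))_+\,e^{y(Q)}\,e^{-y(Y)}.$$

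Now take $Y=B(u,24r)\cup Z$ and $a=y(B(u,r))$. The function $s\mapsto(1-s)_+e^s$ is nonincreasing for $s\ge0$. We also have $y(Q)\ge a$ and $y(Y)\ge a+y(Z\setminus B(u,r))$. This proves (4). ∎

## Appendix F: Theorem 6

Fix $u$ and an admissible $T$. Write $L=L_{u,T}(y)$, and let $Z$ be a copy of $Z_{cT/2}(u)$ independent of $\widehat A$. For $r>0$, put
$$B=B(u,r),\qquad a=y(B),\qquad \beta=\beta_{u,T,r}(y),\qquad \lambda=\min\Big\{\frac r{4T},\frac c4\Big\},\qquad j=\lfloor\lambda\rfloor.$$

**Step 1: distant mass.** We show that
$$\mathbb E\,e^{-y(Z\setminus B)}\le e^{-j\beta/4}.\tag{9}$$
This is a lower-tail estimate of the kind known for submodular functions [24]. We give a direct proof.

Let $\Pi$ contain each $x\notin B$ independently with probability $p_x=1-e^{-y_x}$. For $Y\subseteq V\setminus B$, put $h(Y)=j\,(1-q_{2T}(Y,u))$. Since $2Tj\le cT/2$, inequality (1) gives
$$\mathbb E\,e^{-y(Z\setminus B)}=\mathbb E\,q_{cT/2}(\Pi,u)\le\mathbb E\,q_{2T}(\Pi,u)^j\le\mathbb E\,e^{-h(\Pi)}.$$

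By (3), adding one element raises $h$ by an amount between $0$ and $4Tj/r\le1$. For $s\in[0,1]$,
$$1-p_x+p_xe^{-s}\le\exp\big(-(1-e^{-y_x})(1-e^{-s})\big)\le e^{-sy_x/3}.$$
Thus, at the price of an inequality, the expectation over one coordinate can be moved into the exponent, with inclusion probability $y_x/3$. The averaged exponent still has all its increments in $[0,1]$, so we can repeat this for every coordinate.

It follows that $\mathbb Ee^{-h(\Pi)}\le e^{-\mathbb Eh(\Pi')}$, where $\Pi'$ contains each $x\notin B$ independently with probability $y_x/3$. Finally,
$$\mathbb Eh(\Pi')\ge j\,\mathbb E\big[1-e^{-y(Z_{2T}(u)\setminus B)/3}\big]\ge j(1-e^{-1/3})\beta\ge j\beta/4.$$
This proves (9).

**Step 2: one radius.** We show that
$$\Pr\{D(\widehat A,u)>24r,\ \widehat A\cap Z=\emptyset\}\le1-L+\frac{16L}\lambda\le1-L+64L\Big(\frac Tr+\frac1c\Big).\tag{10}$$
By (4) and (9), the left side is at most $(1-a)_+e^{-j\beta/4}$. The claim is immediate if $a\ge L$ or $\lambda\le16$.

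Otherwise put $s=L-a>0$ and $\gamma=j/8$. Then $\gamma\ge\lambda/16>1$. The definition of $L$ gives $\beta\ge s/2$. Hence
$$(1-a)e^{-j\beta/4}\le\frac{1-L+s}{1+\gamma s}=1-L+\frac{s\,(1-\gamma(1-L))}{1+\gamma s}\le1-L+\frac L\gamma,$$
which proves (10).

**Step 3: a random radius.** Let $\zeta$ be an independent exponential variable of mean one, and put
$$\rho=\frac{cT}{48e(1+\zeta)}.$$
For a fixed set $A$, apply (3) to its element nearest to $u$:
$$q_{cT/2}(A,u)\le\min\Big\{1,\ \exp\Big(1-\frac{cT}{2eD(A,u)}\Big)\Big\}=\Pr\{D(A,u)>24\rho\}.$$
This also holds when $D(A,u)$ is $0$ or $\infty$. Moreover, $q_{cT/2}(A,u)=\Pr\{A\cap Z=\emptyset\}$.

By (1), $q_{cT}(A,u)$ is at most the product of these two probabilities. Average over $A=\widehat A$ and apply (10) conditionally on $\rho$:
$$\Pr\{d(\widehat A,u)>cT\}\le1-L+64L\Big(\mathbb E\frac T\rho+\frac1c\Big)=1-L+\frac{64(96e+1)}{c}\,L.$$
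Since $64(96e+1)<16800$, the theorem follows. ∎

## Appendix G: Theorem 7

The guarantees are vacuous unless $c>K$, which we assume. Compute $D$ with $\delta=1/(2c)$, and put $\eta=1/(cM)$.

Each function $y\mapsto\min\{1,y(Z\setminus B)\}$ is bounded by one and is 1-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality and a union bound over the targets, the at most $n$ balls per target, and a grid of mesh $\eta/(8n)$ in $[0,1]^V$. With a number of samples polynomial in $n$, $M$ and $c$, all the empirical versions of $L_{u_\ell,T_\ell}$ are then uniformly within $\eta$ of the true ones, with probability at least $1-1/(2c)$.

The empirical objective is built from linear functions by minima and nonnegative sums. It can therefore be maximized by a linear program of polynomial size.

The seeding probabilities of any policy with at most $k$ sources are feasible. By Lemma 4, the true maximum is at least $W^*$. Also $W^*\ge\max_\ell w_\ell$, since a policy can seed the most valuable target. Thus the computed $y$ satisfies
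$$\sum_\ell w_\ell L_{u_\ell,T_\ell}(y)\ge W^*-2\eta\sum_\ell w_\ell\ge(1-2/c)\,W^*.$$
Theorem 6 and the total failure probability of $1/c$ give
$$\sum_\ell w_\ell\Pr\{d(\widehat A,u_\ell)\le cT_\ell\}\ge\Big(1-\frac1c\Big)\Big(1-\frac2c\Big)\Big(1-\frac{16800}c\Big)W^*\ge\Big(1-\frac Kc\Big)W^*.$$
This proves (a).

In setting (b), the event $d(A,u)\le cT$ means that $u$ is reached in $\lfloor c/2\rfloor$ rounds. Give each edge its smallest time over these rounds. The resulting network is $2\lfloor c/2\rfloor$-accelerated, and on this event it has a path from $A$ to $u$ of length at most $cT$. Hence $\Pr\{d(A,u)\le cT\}\le\Pr\{u\in N^{(c)}(A,cT)\}$, which proves (b). ∎

## Appendix H: Theorem 8

**Part 1.** Take a tree of height $h$ with root $u$. Direct its edges toward the root, and give each probability $p$. For the moment, let each internal node have infinitely many children.

The policy infects a node recursively. If the node is a leaf, the policy seeds it. Otherwise it infects the children one after another, until one of them transmits to the node. Almost surely this infects the root in finitely many steps.

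Let $b_h$ be the probability that Replay infects the root in the accelerated network, so $b_0=1$. The number $J$ of children tried is geometric with parameter $p$. It is independent of the runs inside their subtrees, and those runs are independent of one another. With $x=(1-(1-p)^c)\,b_h$,
$$b_{h+1}=1-\mathbb E(1-x)^J=\frac{x}{p+x-px}.$$
As $p\to0$, this recursion tends to $b\mapsto cb/(1+cb)$. Its iterates from $1$ converge to $1-1/c$.

Choose $h$ large, and then $p$ small. Finally, keep only finitely many children at each node, and let the policy stop if it runs out of them. With enough children this changes the run with arbitrarily small probability.

**Part 2.** Take a star with $m$ leaves and exponential times of rate one in both directions. Choose $T$ with $e^{-T}=c/(c+1)$, and let $k=\lceil mc/(c+1)\rceil+1$.

The policy seeds the center at time zero. At time $T$ it spends its remaining budget on uninfected leaves. By the law of large numbers, $\mathrm{ADAPT}(T)\ge m-o(m)$.

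A fixed set omits at least $m/(c+1)-2$ leaves. Each omitted leaf is still uninfected at time $cT$ with probability at least
$$e^{-cT}=\Big(\frac c{c+1}\Big)^c\ge\frac1e.$$
Letting $m\to\infty$ proves the claim. For the discrete network, use the same star with edge probability $1/(c+1)$. After acceleration each edge fails with probability $(c/(c+1))^c$, and the calculation is unchanged. ∎
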